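# Adaptive Steps and Reliable Gradients for Stochastic Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive solver for a stochastic differential equation (SDE) inspects the noise before deciding whether to keep a step, which invalidates classical error analysis. We prove a strong convergence theorem that holds at every order, for every controller that reads the noise from a Brownian tree. A method attains its fixed-step order once the conditional mean of its leading local error is removed. If that mean is nonzero and is left in place, the method loses exactly half an order in the worst case. The theorem tolerates a limited amount of arbitrary information about the whole noise path, and so gives convergence rates for the stochastic adjoint method when its two passes adapt separately. Finally, we show that the textbook accept/reject controller can be inconsistent. With Heun's method and a vanishing cap on the step size, it converges to the wrong solution, and the wrong gradient, of a fixed affine SDE.

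## 1. Introduction

Ordinary differential equations are usually solved adaptively: the solver tries a step, estimates its error, and retries with a shorter step if necessary. Brownian trees make the same procedure available for SDEs (Gaines and Lyons, 1997). However, the accepted steps have been selected for their noise. Local errors that cancel on a fixed grid need no longer cancel.

Gradient computation adds a second difficulty. The stochastic adjoint method of Li et al. (2019) starts a backward solve from the output of a forward solve. Every decision of the backward controller therefore depends on the entire noise path. Li et al. observed empirically that adaptive solvers control the gradient error, and noted that their theory does not explain this. Even for the forward solve, the closest result we know concerns convergence of low-order methods on dyadic partitions that contain every inspected time (Foster and Jelinčič, 2023).

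In this paper, we determine the worst-case order of adaptive solvers and bound the error of their adjoints. Section 3 gives an adaptive counterpart of Milstein's fundamental theorem of strong convergence, together with a converse. Its lowest-order case proves a precise form of Foster and Jelinčič's conjecture that solvers without Lévy area bias converge. Section 4 shows that the adjoint gradient has the same order, up to a factor $\sqrt{\log(1/h)}$. The reason is that the backward pass retains very little information from the forward pass. Table 1 lists the consequences for common methods.

We then ask whether ordinary step-size control is safe without a correction. Section 5 shows that it is not, even on an example where the forward solve has no error at all.

## 2. Background

Appendix B contains notation and the standard pathwise estimates that we use.

### 2.1. Stochastic Adjoint Sensitivity Method

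Consider the Stratonovich SDE
$$\mathrm dZ_t=V_0(Z_t)\,\mathrm dt+\sum_{i=1}^mV_i(Z_t)\circ\mathrm dW^i_t,\qquad t\in[0,T],\quad Z_0=z_0\in\mathbb R^d.\tag{1}$$
Time and parameters may be included in the state. We assume that the $V_i$ are smooth and generate a global stochastic flow of smooth diffeomorphisms $\Phi_{s,t}$. Bounded derivatives of all orders suffice (Kunita, 2019).

Put $\check W_u=W_{T-u}-W_T$. The adjoint system is the SDE for $(z,a)$ driven by $\check W$, with vector fields
$$\check V_0=(-V_0,\ \nabla V_0^\top a),\qquad \check V_i=(V_i,\ -\nabla V_i^\top a).\tag{2}$$
Its flow $\check\Phi$ consists of $\Phi^{-1}$ and a transposed Jacobian of $\Phi$, so it is also global. For a loss $\mathcal L\in C^2$, the gradient $\nabla_{z_0}\mathcal L(Z_T)$ is the $a$-component of $\check\Phi_{0,T}(Z_T,\nabla\mathcal L(Z_T))$ (Li et al., 2019, Theorem 3.1).

### 2.2. Step-Size Controllers

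Fix $J\ge0$. A *query* at time $t$ returns $G_t=(\int_0^tu^j\,\mathrm dW_u)_{0\le j\le J}$. The case $J=0$ is the ordinary Brownian tree, and $J=1,2$ correspond to the trees of Jelinčič et al. (2024). Queries at $s<t$ determine the normalized *data*
$$\xi_{s,t}=(t-s)^{-1/2}\Big(\int_s^t\big(\tfrac{u-s}{t-s}\big)^j\,\mathrm dW_u\Big)_{0\le j\le J}.$$

A *controller* makes an almost surely finite number of queries. Each query time is any measurable function of earlier answers and of private randomness independent of $W$. Let $\mathcal G$ be the σ-algebra generated by this randomness and all the answers. The controller outputs a $\mathcal G$-measurable partition $0=t_0<\dots<t_L=T$ consisting of queried times.

The controller has *cap* $h$ if all its steps have length at most $h$. Following Foster and Jelinčič, it is *no-skip* if the partition contains every queried time. The usual accept/reject loop skips, because it can step over the endpoint of a rejected trial.

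We also allow *$B$ bits of advice*. This means that at most $2^B$ pairs of a controller and a starting point are given, and an arbitrary random variable selects the pair to run. The selection may depend on all of $W$. Conditional expectations given $\mathcal G$ are always computed for a fixed pair, ignoring how it was selected.

### 2.3. One-Step Methods

A *method* is a map $\Psi_{s,t}(y)$ that depends only on $y$, $t-s$ and $\xi_{s,t}$. Let $\omega_{s,t}$ be the pathwise size of the noise on $[s,t]$, typically of order $\sqrt{t-s}$. The method has *level* $n\ge1$ if
$$\Psi_{s,t}(y)-\Phi_{s,t}(y)=F(y)D_{s,t}+O(\omega_{s,t}^{n+2}),\tag{3}$$
uniformly for $y$ in compact sets and small $\omega_{s,t}$. Here $F$ is a smooth matrix-valued function, and $D$ is a vector of homogeneous polynomials of degree $n+1$ in the iterated integrals of the noise. Appendix B defines $\omega$ and these polynomials precisely.

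On a uniform grid, the classical condition $F\,\mathbb E D=0$ gives strong order $n/2$ (Milstein, 1994). We call the method *centered* if it satisfies the stronger condition
$$F(y)\,\mathbb E[D_{s,t}\mid\xi_{s,t}]=0\quad\text{for all }y.$$

## 3. Convergence under Adaptive Steps

Write $D_k=D_{t_k,t_{k+1}}$. The *corrected* solution is
$$Y_{k+1}=\Psi_{t_k,t_{k+1}}(Y_k)-F(Y_k)\,\mathbb E[D_k\mid\mathcal G].\tag{4}$$
By Lemma E.1 and Chen's relation, $\mathbb E[D_k\mid\mathcal G]$ is a polynomial in the answers to queries in $[t_k,t_{k+1}]$. For Heun's method with $J=0$, the correction adds the Lie brackets $[V_i,V_j]$ multiplied by the signed areas of the polygon through those answers. For a centered method and a no-skip controller, the correction vanishes.

The *error* of a numerical solution is $\max_k|Y_k-\Phi_{0,t_k}(Y_0)|$.

**Theorem 3.1:** *Fix the SDE, a method of level $n$, a closed ball $\mathcal K$, and $\delta>0$. There are $C,h_0>0$ with the following property. Let $h\le h_0$ and $B\le h^{-1/(4n+6)}$. For all controllers with cap $h$, starting points in $\mathcal K$ and $B$ bits of advice, the corrected solution has error at most*
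$$C\sqrt{1+B}\;h^{n/2}$$
*with probability at least $1-\delta$.*

There is no restriction on the number of rejections, the smallest step, the query times or the regularity of the controller. The next theorem describes what happens without the correction, or with too much advice.

**Theorem 3.2:** *Run a method of level $n$ from $z_0$ without correction, and let $h\to0$ with $T/h$ an integer.*

*(i) If $F(z_0)\mathbb E[D_{0,1}\mid\xi_{0,1}]$ is not almost surely zero, there are no-skip controllers with cap $h$ and no advice whose error is not $o_P(h^{(n-1)/2})$.*

*(ii) If $F(z_0)D_{0,1}$ is not almost surely zero, the same conclusion holds with $T/h$ bits of advice, even for a centered method.*

*(iii) If $n\ge2$, the error is $O_P(h^{(n-1)/2})$ for arbitrary random partitions with steps at most $h$.*

Thus **an uncorrected method has order $n/2$ for all starting points and all no-skip controllers if and only if it is centered**. Otherwise its worst-case order is $(n-1)/2$, where order zero means failure to converge. Part (iii) is essentially the known pathwise estimate (Gaines and Lyons, 1997; Davie, 2008), included to show that (i) is sharp.

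For a centered method, Algorithm 1 makes any accept/reject rule no-skip, so no conditional expectation has to be computed. Beyond the usual solver state, it stores only the pending query times.

**Algorithm 1** Adaptive Solve with a Centered Method

```
Input: state y, cap h, method Ψ, any proposal rule and acceptance test.
t = 0; pending = {}
while t < T:
    propose u in (t, min(t + h, T]]
    run the test, adding u and all other times it queries in (t, u] to pending
    if accepted:
        for each v in pending with v ≤ u, in increasing order:
            y = Ψ_{t,v}(y); t = v; remove v from pending
return y
```

## 4. Sensitivities via Adaptive Stochastic Adjoint

We compute the gradient in three stages.

1. Solve (1) by (4), using any controller with cap $h$.
2. Round the terminal state to the nearest point $M$ of $h^{n/2}\mathbb Z^d$, and discard the forward queries.
3. Solve (2) from $(M,\nabla\mathcal L(M))$ by (4), using any controller with cap $h$ on the same tree.

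The backward controller may depend on $M$ in any way. Its corrections use only its own queries, and its partition need not be related to the forward one.

**Theorem 4.1:** *Suppose the method has level $n$ on both (1) and (2). Then the computed gradient $\hat g$ satisfies*
$$\big|\hat g-\nabla_{z_0}\mathcal L(Z_T)\big|=O_P\Big(h^{n/2}\sqrt{\log(1/h)}\Big),$$
*uniformly over both controllers.*

In particular, Algorithm 1 with Heun's method gives gradients of order $1/2$ for general noise, up to the logarithm. For commutative noise, including the diagonal noise of Li et al., Algorithm 1 with a third-order Runge–Kutta method gives order $1$.

## 5. Inconsistency of the Textbook Controller

We consider the standard rule of Hairer et al. (1993, Section II.4) for the Heun–Euler pair, with tolerance $\varepsilon$ and cap $\varepsilon$. Fix an exponent $\kappa\in[1/2,1]$.

The first trial has length $\varepsilon$. For a trial of length $\ell$, let $\rho$ be the Euclidean distance between the Heun step and its Euler predictor, divided by $\varepsilon$. The Heun step is accepted if $\rho\le1$. Whether or not it is accepted, the next trial has length
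$$\min\Big\{\varepsilon,\ \ell\cdot\min\big(5,\max(0.2,\ 0.9\,\rho^{-\kappa})\big)\Big\},\tag{5}$$
shortened if necessary to end at $T$.

Let $Q_1(x)=x_1^2-x_2^2/2$ and $Q_2(x)=x_1x_2+x_2^2/2$, and write $x\wedge y=x_1y_2-x_2y_1$. For a constant $R$ and a parameter $\theta$, consider the affine SDE in $\mathbb R^5$
$$\mathrm dx=\mathrm dW,\qquad \mathrm dz_3=\tfrac\theta2\,x\wedge\circ\,\mathrm dW,\qquad \mathrm dz_{3+i}=R^{-2}\nabla Q_i(x)\circ\mathrm dW\quad(i=1,2),\tag{6}$$
where $x=(z_1,z_2)$ and $W$ is planar. Start at zero and take $\mathcal L=z_3(T)$.

**Theorem 5.1:** *For every sufficiently large fixed $R$, there is $\gamma>0$ such that the following limits hold in probability as $\varepsilon\to0$.*

*(i) The computed value of $z_3(T)$ converges to $z_3(T)-\theta\gamma T$.*

*(ii) At $\theta=0$, the forward solve is exact at every accepted time. Nevertheless, differentiating through its accepted steps, with their times held fixed, gives the limit $\partial_\theta\mathcal L-\gamma T$. The stochastic adjoint method, run with the same controller, gives the limit $\partial_\theta\mathcal L+\gamma T$.*

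Heun's method is centered, so the failure is due to skipping. Algorithm 1 removes it while keeping the same proposal rule and test.

## Appendix A. Comparison of Convergence Orders

**Table 1:** Orders of convergence in probability, in the worst case over SDEs with the stated noise. The last row uses $J=1$ and the others use $J=0$.

| Method | Noise | Uniform grid | Worst no-skip controller | Corrected, any controller |
|---|---|---|---|---|
| Euler–Maruyama | general | 1/2 | 0 | 1/2 |
| Heun | general | 1/2 | 1/2 | 1/2 |
| Milstein | commutative | 1 | 1/2 | 1 |
| Third-order Runge–Kutta | commutative | 1 | 1 | 1 |
| Order-3/2 Itô–Taylor | scalar | 3/2 | 1 | 3/2 |

**Centered methods.** Heun's method and the third-order method take one unit step along the field $(t-s)V_0+\sum_i(W_t^i-W_s^i)V_i$. Let $A^{ij}$ denote Lévy area, with index $0$ standing for time. Comparing Taylor expansions gives $FD=-\sum_{1\le i<j}[V_i,V_j]A^{ij}$ for Heun's method. For the third-order method with commutative noise, it gives $FD=-\sum_i[V_0,V_i]A^{0i}$.

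Reversing the order of the increments preserves $W_t-W_s$ and negates these areas, so both methods are centered. The lift $V\mapsto(V,-\nabla V^\top a)$ preserves Lie brackets, so commutativity passes from (1) to (2).

**Uncentered methods.** For the Itô equation $\mathrm dZ=Z\,\mathrm dW$, an exact step of length $h$ multiplies the state by $\sum_kh^{k/2}\mathrm{He}_k(\xi)/k!$. Here $\xi$ is the normalized increment and $\mathrm{He}_k$ is the Hermite polynomial. The other three methods truncate this series after $k=1,2,3$, respectively. Their leading errors are nonzero functions of the data, so none is centered.

## Appendix B. Additional Background

**Notation.** We write $\|\cdot\|_q$ for the $L^q$ norm, and $O_P,o_P$ for orders in probability. The constant $C$ may change between lines and never depends on the controller. We extend $W$ to $[0,\infty)$.

Let $\mathbf W$ be the Stratonovich rough path over $W$, defined as the limit of dyadic piecewise linear approximations. Using its homogeneous $5/2$-variation norm, put
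$$\omega_{s,t}=\sqrt{t-s}+\|\mathbf W\|_{5/2\text{-var};[s,t]}.$$

For a word $w$ in $\{0,\dots,m\}$, let $S^w_{s,t}$ be the corresponding iterated Stratonovich integral, divided by one factor of $t-s$ for each zero in $w$. Let $|w|$ count the nonzero letters. A *homogeneous polynomial of degree $k$* is a linear combination of products
$$(t-s)^{j/2}S^{w_1}_{s,t}\cdots S^{w_l}_{s,t},\qquad j\ge0,\quad j+|w_1|+\dots+|w_l|=k.$$

### B.1. Pathwise Estimates

We use the following standard facts (Friz and Victoir, 2010, Chapters 9–13, 15 and 17). The pathwise statements hold almost surely for all $s<t$ simultaneously, with deterministic constants.

**(F1)** The law of $\omega_{s,t}/\sqrt{t-s}$ does not depend on $s,t$ and has Gaussian tails. The $5/2$-th power of the variation norm is superadditive. On a bounded interval, $\sup\omega_{s,t}/(t-s)^{1/3}$ has Gaussian tails.

**(F2)** A homogeneous polynomial of degree $k$ is bounded by $C\omega_{s,t}^k$. This is the usual bound on iterated integrals, applied after multiplying the time coordinate by $\omega_{s,t}/(t-s)$.

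**(F3)** The map $\Phi_{s,t}$ is a measurable function of $\mathbf W$ on $[s,t]$. On compact sets and for small $\omega_{s,t}$, it agrees with its Stratonovich–Taylor expansion through degree $k$ up to $O(\omega_{s,t}^{k+1})$. Under the same conditions, $\nabla\Phi_{s,t}^{-1}=I+O(\omega_{s,t})$.

**(F4)** The set of paths on which the lift is defined is invariant under adding continuous piecewise polynomial paths. The lift depends continuously on the coefficients of the added path.

### B.2. A Martingale Inequality

Let $d_k$ be martingale differences in Euclidean space, with $\mathbb E[d_k\mid\mathcal H_k]=0$. For $q\ge2$ and an absolute constant $C$ (Pinelis, 1994, Theorem 4.1),
$$\Big\|\sup_j\Big|\sum_{k<j}d_k\Big|\Big\|_q\le C\sqrt q\,\Big\|\Big(\sum_k\mathbb E[|d_k|^2\mid\mathcal H_k]\Big)^{1/2}\Big\|_q+Cq\,\Big\|\sup_k|d_k|\Big\|_q.\tag{7}$$

## Appendix C. Related Work

**Adaptive SDE solvers.** Gaines and Lyons (1997) showed that adaptive Euler–Maruyama can converge to the wrong limit, and that methods using Lévy areas converge on arbitrary partitions. Foster and Jelinčič (2023) proved convergence without exact areas for no-skip dyadic partitions. They also constructed a skipping rule with an incorrect limit. Theorem 5.1 shows that this failure occurs for the standard error-based rule. Rackauckas and Nie (2017) and Jelinčič et al. (2024) developed adaptive solvers of higher order. We know of no earlier criterion for when such orders survive adaptivity.

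**Conditional expectations in numerical schemes.** Replacing unknown integrals by their conditional means goes back to Clark and Cameron (1980) and Newton (1991); see also Castell and Gaines (1996) and Foster et al. (2020). On a fixed grid, this improves the error constant. Theorems 3.1 and 3.2 show that under adaptivity it determines the order.

**Adaptive Gaussian information.** The principle behind Lemma E.1 is standard in information-based complexity (Traub et al., 1988). Müller-Gronbach (2004) used it to find optimal adaptive approximations for scalar SDEs. We combine it with the inverse stochastic flow, which turns the accumulated error into a martingale even though the partition anticipates the noise.

## Appendix D. Discussion

Adaptive solvers and their adjoints retain the fixed-step order when each step accounts for the noise that its own controller has inspected. The backward pass can ignore the forward queries because a rounded terminal state carries only $O(\log(1/h))$ bits.

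Our bounds hold in probability and are stated in terms of a cap on the step size. They do not quantify the efficiency gained by adapting. We do not know whether the logarithm in Theorem 4.1 is necessary. The bias that we establish in Theorem 5.1 is very small, and we make no claim about its typical size in applications. That theorem does not cover uncapped or proportional-integral controllers.

## Appendix E. Proof of Theorem 3.1

**Lemma E.1:** *Fix a controller without advice. Given $\mathcal G$, the increments of $\mathbf W$ on the gaps between consecutive queried times are independent. Each is Brownian motion conditioned on the data of its own gap. After the largest queried time, the increments form an independent Brownian motion.*

**Proof** First fix a deterministic finite set $S$ of times. Gaussian regression gives $W=W^\circ+p_g$, where $g$ is the vector of answers, $W^\circ$ is independent of $g$, and $p_g$ is a piecewise polynomial path linear in $g$. Let $\mu_{S,g}$ be the law of $W^\circ+p_g$ for fixed $g$.

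Since $G$ has independent increments, the lift under $\mu_{S,g}$ has the stated form for almost every $g$. By (F4), it has that form for every $g$. Moreover, conditioning $\mu_{S,g}$ on a further answer $g'$ at time $t$ gives $\mu_{S\cup\{t\},(g,g')}$.

Each query time is fixed once the earlier answers and the private randomness are given. By induction, the conditional law after $i$ queries is therefore $\mu_{S,g}$, evaluated at the realized times and answers. The event of stopping after $i$ queries is determined by the same information, so we may sum over $i$. ∎

Let $\Omega_a$ be the supremum of $\sum_k\omega_{t_k,t_{k+1}}^a$ over all partitions of $[0,T]$ with steps at most $h\le1$.

**Lemma E.2:** *If $3\le a\le4n+4$ and $2\le q\le3h^{-1/(4n+6)}$, then $\|\Omega_a\|_q\le Ch^{a/2-1}$.*

**Proof** Every step lies in one of $O(1/h)$ blocks $[jh,(j+2)h]$. Superadditivity gives
$$\Omega_a\le Ch^{a/2}\sum_j\zeta_j,\qquad \zeta_j=\big(\omega_{jh,(j+2)h}/\sqrt h\big)^a.$$
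The even-indexed $\zeta_j$ are independent and identically distributed, as are the odd-indexed ones. By (F1), $\|\zeta_j\|_q\le Cq^{a/2}$. Apply (7) to each centered sum, bounding its largest term by the root of the sum of squares. This gives
$$\Big\|\sum_j\zeta_j\Big\|_q\le C/h+Ch^{-1/2}q^{1+a/2}\le C/h.\qquad∎$$

**Proof of Theorem 3.1.** Fix one controller and its starting point. Put $q=B+2$ and
$$\omega_k=\omega_{t_k,t_{k+1}},\qquad \tilde D_k=D_k-\mathbb E[D_k\mid\mathcal G],\qquad \tilde\omega_k=\omega_k+\mathbb E[\omega_k^{n+1}\mid\mathcal G]^{1/(n+1)}.$$
These quantities are zero for $k\ge L$. By (F2), $|\tilde D_k|\le C\tilde\omega_k^{n+1}$.

The partition is $\mathcal G$-measurable, so Jensen's inequality gives $\sum_k\tilde\omega_k^a\le C(\Omega_a+\mathbb E[\Omega_a\mid\mathcal G])$ for $a\ge n+1$. Hence
$$\Big\|\sum_k\tilde\omega_k^a\Big\|_q\le Ch^{a/2-1},\qquad n+2\le a\le4n+4.\tag{8}$$

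**Pulling the error back to time zero.** Let $\Theta_t=\Phi_{0,t}^{-1}$ and $U_k=\Theta_{t_k}(Y_k)$. Let $\mathcal K'$ be $\mathcal K$ with its radius increased by one. Choose $K$ so that, on an event $\mathcal E$ of probability at least $1-\delta/2$, the following hold for all $t\le T$:

- The map $\Phi_{0,t}$ is $K$-Lipschitz on $\mathcal K'$ and sends it into $\{|y|\le K\}$.
- The first two derivatives of $\Theta_t$ are bounded by $K$ on $\{|y|\le K+1\}$.

The event $\mathcal E$ does not depend on the controller.

Suppose that $\mathcal E$ holds, $U_k\in\mathcal K'$, and $\tilde\omega_k$ is below a small constant depending on $K$. Then $|Y_k|\le K$. By (3), (4) and (F3),
$$\Phi_{t_k,t_{k+1}}^{-1}(Y_{k+1})=Y_k+F(Y_k)\tilde D_k+O(\tilde\omega_k^{n+2}).$$
Applying $\Theta_{t_k}$ and Taylor's theorem gives
$$U_{k+1}-U_k=\nabla\Theta_{t_k}(Y_k)F(Y_k)\tilde D_k+O(\tilde\omega_k^{n+2}).\tag{9}$$

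Let $H_k=\nabla\Theta_{t_k}(Y_k)F(Y_k)$ when the norm of this matrix is at most $K\sup_{|y|\le K}|F(y)|$, and let $H_k=0$ otherwise. Define
$$\Xi=\sup_j\Big|\sum_{k<j}H_k\tilde D_k\Big|+\sum_k\tilde\omega_k^{n+2}.$$
If $\mathcal E$ holds and $\Xi$ is below a small constant, induction using (9) shows that $|U_k-Y_0|\le C\Xi\le1$ for every $k$. The error is then at most $CK\Xi$.

**Bounding $\Xi$.** Let $\mathcal H_k$ be generated by $\mathcal G$ and by $\mathbf W$ on $[0,t_k]$. The whole numerical solution is $\mathcal G$-measurable, so $H_k$ is $\mathcal H_k$-measurable by (F3). By Lemma E.1, $D_k$ is independent of $\mathcal H_k$ given $\mathcal G$.

The $H_k\tilde D_k$ are therefore martingale differences, and
$$\sum_k\mathbb E\big[|H_k\tilde D_k|^2\mid\mathcal H_k\big]\le C\,\mathbb E[\Omega_{2n+2}\mid\mathcal G],\qquad \sup_k|H_k\tilde D_k|\le C\Big(\sum_k\tilde\omega_k^{4n+4}\Big)^{1/4}.$$
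Lemma E.2, (7) and (8) now give
$$\|\Xi\|_q\le C\big(\sqrt q\,h^{n/2}+q\,h^{n/2+1/4}+h^{n/2}\big)\le C\sqrt q\,h^{n/2}.$$

**Allowing advice.** Let $\Xi^*$ be the maximum of $\Xi$ over the at most $2^B$ pairs. Then
$$\|\Xi^*\|_q\le2^{B/q}\,C\sqrt q\,h^{n/2}\le2C\sqrt q\,h^{n/2}.$$
By Markov's inequality, $\Xi^*\le C\sqrt q\,h^{n/2}/\delta$ with probability at least $1-\delta/2$. This bound tends to zero with $h$, uniformly over the permitted $B$. Intersecting with $\mathcal E$ bounds the error for all pairs at once, and hence for the selected pair. ∎

## Appendix F. Proof of Theorem 3.2

**Proof** Without the correction, (9) holds with $D_k,\omega_k$ in place of $\tilde D_k,\tilde\omega_k$. Summing absolute values and repeating the induction bounds the error by $C\Omega_{n+1}$ on $\mathcal E$, whenever $\Omega_{n+1}$ is small. Lemma E.2 proves (iii).

**Choosing the controller for (i).** Choose a coordinate $e$ of $F(z_0)D_{0,1}$ such that $b=\mathbb E[e\mid\xi_{0,1}]$ is nonzero. Let $e'$ be the same coordinate of $F(z_0)(D_{0,1/2}+D_{1/2,1})$, and put $b'=\mathbb E[e'\mid\xi_{0,1}]$. We claim that some event $E$, determined by $\xi_{0,1}$, satisfies
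$$\mathbb E[e1_E+e'1_{E^c}]\ne0.\tag{10}$$

If $\mathbb Ee\ne0$, take $E$ to be the whole space. Otherwise, condition $e'$ on the data of both halves. The result is $2^{-(n+1)/2}$ times a sum of two independent copies of $b$, each with mean zero. Therefore $\|b'\|_2\le2^{-n/2}\|b\|_2$, and so $b'\ne b$. Since both have mean zero, taking $E=\{b>b'\}$ makes (10) equal to $\mathbb E(b-b')^+>0$.

The controller queries the uniform grid with spacing $h$. It keeps an interval whole if its normalized data belong to $E$, and halves it otherwise. This controller is no-skip.

Let $\eta_j$ be $h^{-(n+1)/2}$ times the sum of $D$ over the one or two steps in interval $j$. The $\eta_j$ are independent, with a common square-integrable law that does not depend on $h$. By (10), their mean $\bar\eta$ satisfies $F(z_0)\bar\eta\ne0$.

**Accumulating the bias.** Suppose the error is $o_P(h^{(n-1)/2})$. Then so is $\max_k|U_k-z_0|$. Also, the coefficient in (9) differs by $o_P(1)$, uniformly in $k$, from the continuous process $H(t)=\nabla\Theta_t(Z_t)F(Z_t)$ at $t=t_k$.

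For this controller, $\sum_k|D_k|=O_P(h^{(n-1)/2})$. Sum (9) and divide by $h^{(n-1)/2}$ to obtain, for each $t$,
$$h\sum_{jh<t}H(jh)\eta_j\to0\quad\text{in probability}.$$
Approximating $H$ by step functions and using the law of large numbers, the same sum converges to $\int_0^tH(u)\bar\eta\,\mathrm du$. This integral must vanish for all $t$. Differentiating at zero gives $F(z_0)\bar\eta=0$, a contradiction.

For (ii), repeat the argument with $b=e$ and $b'=e'$. The event $E$ now depends on the whole path within an interval, so it takes one bit of advice per interval. ∎

Ordinary tests can satisfy (10). Take the order-3/2 method for $\mathrm dZ=Z\,\mathrm dW$ with $z_0=1$, and halve a step when $|\xi|>c$. Then $b=-\mathrm{He}_4(\xi)/24$ and $b'=b/8$. The expectation in (10) equals $\frac7{96}(c^3-3c)\varphi(c)$, where $\varphi$ is the standard normal density. The order therefore falls to $1$ for every positive $c\ne\sqrt3$.

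## Appendix G. Proof of Theorem 4.1

**Proof** Theorem 3.1 with $B=0$ gives $|M-Z_T|=O_P(h^{n/2})$. Thus $M$ lies in a fixed ball with probability as close to one as we wish. That ball contains $O(h^{-nd/2})$ grid points.

For each such point $\mu$, the backward solve from $(\mu,\nabla\mathcal L(\mu))$ is a controller for the Brownian motion $\check W$. Indeed, given $G_T$, a query of $W$ at time $T-u$ is equivalent to a query of $\check W$ at time $u$. Knowing $G_T$ is itself equivalent to querying $\check W$ at $T$.

Selecting $\mu=M$ is therefore advice of $O(\log(1/h))$ bits. By Theorem 3.1, the backward output differs from $\check\Phi_{0,T}(M,\nabla\mathcal L(M))$ by $O_P(h^{n/2}\sqrt{\log(1/h)})$.

Finally, $z\mapsto\check\Phi_{0,T}(z,\nabla\mathcal L(z))$ is locally Lipschitz, with almost surely finite constants that do not depend on $h$ or the controllers. Replacing $M$ by $Z_T$ costs $O_P(h^{n/2})$. ∎

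## Appendix H. Proof of Theorem 5.1

We reduce the theorem to the mean Lévy area lost in one renewal cycle of the controller. We then show that two consecutive rejections dominate this mean, and compute their contribution.

### H.1. Reduction to One Cycle

Define
$$N(x)=(Q_1(x)^2+Q_2(x)^2)^{1/4}=(x_1^4+x_1x_2^3+x_2^4/2)^{1/4}.$$
Since $|x|^4-N(x)^4=x_2^2(2x_1^2-x_1x_2+x_2^2/2)\ge x_2^2|x|^2/4$, we have
$$|x|^2\ge N(x)^2+x_2^2/8.\tag{11}$$

On (6), Heun's method differs from its predictor by $(0,0,0,R^{-2}Q_1(\Delta W),R^{-2}Q_2(\Delta W))$. Hence $\rho=N(\Delta W)^2/(R^2\varepsilon)$, regardless of the state. A Heun step is exact except in $z_3$, where it omits $\theta A_k$, with $A_k$ the Lévy area of the step.

In the adjoint system at $\theta=0$, we have $a_3=1$, and the adjoints of the other four coordinates vanish. The parameter adjoint satisfies $\mathrm da_\theta=-\frac12x\wedge\circ\,\mathrm d\check W$. The backward solve thus runs the same controller on $\check W$, and its gradient error is $+\sum_k\check A_k$. All the claims follow if we prove
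$$\sum_kA_k\to\gamma T\quad\text{in probability, for some }\gamma>0.\tag{12}$$

By Brownian scaling, take $\varepsilon=1$ and horizon $\Lambda\to\infty$. First run the controller on $[0,\infty)$. A *renewal* is an accepted time at which the next trial has length $1$ and no later time has been queried. By Lemma E.1, the cycles between renewals are independent and identically distributed. Let $\mathcal T\ge1$ be the length of the first cycle, and let $\mathcal A$ be the sum of its step areas.

**Moment bounds.** Let $H_\Lambda$ be one plus the supremum of $\omega_{s,t}/(t-s)^{1/3}$ over intervals of length at most $1$ in $[0,\Lambda+1]$. Rule (5) shortens a trial only if $\rho>0.81$, which requires $|\Delta W|>0.9R$. For $R\ge1$, steps in $[0,\Lambda]$ therefore have length at least $cH_\Lambda^{-3}$. The sum of $|A_k|$ over a window of length $u$ is at most $C(1+u)H_\Lambda^5$.

Call $[j,j+4]$ *quiet* if every increment in it over a time of at most $1$ has norm at most $0.45R$. Every trial inside a quiet window is accepted and at least doubles the step, up to the cap. The solver enters the window before $j+1$, with all previous queries also before $j+1$. Its remaining steps below the cap have total length less than $2$. A renewal therefore occurs in $[j+1,j+4]$.

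Disjoint windows are independent, so
$$\mathbb P(\mathcal T>4k)\le(Ce^{-cR^2})^k.\tag{13}$$
Thus $\mathcal T$, $H_{\mathcal T}$ and $\mathcal A$ have all moments bounded uniformly for large $R$.

The run with horizon $\Lambda$ agrees with the infinite run until the last renewal before $\Lambda$. The window bound above also holds for the truncated run. Together with (13) and (F1), it shows that the remaining steps contribute $o_P(\Lambda)$. The law of large numbers now gives (12) with $\gamma=\mathbb E\mathcal A/\mathbb E\mathcal T$. It remains to prove that $\mathbb E\mathcal A>0$.

### H.2. Isolating Two Consecutive Rejections

A Brownian bridge has mean Lévy area zero. By Lemma E.1 and Chen's relation, the conditional mean of $\mathcal A$ given the cycle's queries is the sum $\mathcal P$, over accepted steps, of the signed areas of the polygons through their queried points. In particular, $\mathbb E\mathcal A=\mathbb E\mathcal P$.

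**At most one rejection.** Let $u$ be the endpoint of the cycle's first rejected trial. Let $[t,t']$ be the first trial in the cycle with $t'>u$. If it exists and exactly one rejection precedes it, put
$$\mathcal P_1=\tfrac12(W_u-W_t)\wedge(W_{t'}-W_u),$$
whether or not that trial is accepted. Otherwise put $\mathcal P_1=0$.

Given the earlier queries, the second factor has mean zero. Hence $\mathbb E\mathcal P_1=0$. On cycles with at most one rejection, $\mathcal P=\mathcal P_1$.

**Two initial rejections.** Let $\mathcal B$ be the event that the first two trials are rejected. On $\mathcal B$, we have $\mathcal P_1=0$. Denote the first four trial lengths by $1,h_2,h_3,h_4$, and put $X=W_1$ and $Y=W_{h_2}$. Define
$$\mathcal P_2=\tfrac12\,1_{\mathcal B}\Big[(Y-W_{h_3})\wedge(X-Y)+(X-W_{h_3})\wedge(W_{\max(1,h_3+h_4)}-X)\Big].$$
The second term has mean zero given the first three queries. Since $\mathbb E[W_{h_3}\mid X,Y]=(h_3/h_2)Y$ on $\mathcal B$,
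$$\mathbb E\mathcal P_2=\tfrac12\,\mathbb E\big[1_{\mathcal B}\,(1-h_3/h_2)\,Y\wedge X\big].\tag{14}$$

Let $\mathcal B_0\subset\mathcal B$ be the event that the cycle has exactly two rejections and $h_3+h_4>1$. On $\mathcal B_0$, we have $\mathcal P=\mathcal P_2$. Therefore $\mathcal P=\mathcal P_1+\mathcal P_2$ outside the event
$$\mathcal X=\{\text{at least two rejections}\}\setminus\mathcal B_0.$$

**Bounding $\mathbb P(\mathcal X)$.** By (13), fix $\Lambda_0$ such that $\mathbb P(\mathcal T>\Lambda_0)\le e^{-R^2}$ for large $R$. We use Schilder's theorem (Dembo and Zeitouni, 1998, Theorem 5.2.3) in the following form. Outside an event of probability at most $e^{-(1.15-o(1))R^2/2}$, the path $W/R$ is uniformly within $10^{-3}$, on $[0,\Lambda_0]$, of some $f$ with $\int|\dot f|^2\le1.15$.

Suppose that such an $f$ exists and $\mathcal T\le\Lambda_0$. By (11), a trial on an interval $I$ satisfies $\sqrt\rho\le\int_I|\dot f|+0.002$. Cauchy–Schwarz has two consequences.

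(a) Every trial has $\rho\le1.16$. A rejected trial has length at least $0.86$, and multiplies the step by a factor in $[0.77,0.9]$. An accepted trial multiplies the step by at least $0.9$.

(b) Two trials on $I$ and $I'$ with $\rho>0.81$ overlap in length more than $0.23$. Otherwise,
$$1.796\le\int(1_I+1_{I'})|\dot f|\le\sqrt{2.46\cdot1.15}<1.69.$$

Now suppose the cycle has at least two rejections. If its first trial were accepted, it would have $\rho>0.81$, since otherwise time $1$ would be a renewal. A later rejection would then contradict (b). So the first trial is rejected.

If the second trial were accepted, later trials would overlap $[0,1]$ in length at most $0.23$, again contradicting (b). So $\mathcal B$ holds.

By (a), $0.66\le h_3\le0.81$. The third trial is thus accepted, and $h_3+h_4\ge1.9h_3>1$. Later trials overlap $[0,h_2]$ in length at most $h_2-h_3\le0.23$, so (b) excludes further rejections. Thus $\mathcal B_0$ holds.

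It follows that $\mathbb P(\mathcal X)\le e^{-1.14R^2/2}$ for large $R$. The variables $\mathcal P,\mathcal P_1,\mathcal P_2$ have uniformly bounded moments of every order, so Hölder's inequality gives
$$\mathbb E\mathcal A=\mathbb E\mathcal P_2+O(e^{-1.13R^2/2}).\tag{15}$$

### H.3. Computing the Bias

Put $\lambda=0.9$. On $\mathcal B$, define $\alpha_1,\alpha_2>0$ by
$$N(X)=R+\alpha_1/R,\qquad N(Y)=R+\alpha_2/R.$$
Let $x,y$ be the second coordinates of $X,Y$, and put $v=x-y$ and $\alpha=\alpha_1-\alpha_2$.

The event $\max(|X|,|Y|)>2R$ contributes $O(e^{-R^2})$ to (14), so we discard it. Then
$$h_2=\lambda(1+\alpha_1/R^2)^{-2\kappa},\qquad h_3/h_2=\lambda(1+\alpha_2/R^2)^{-2\kappa}.$$
Write $\tau=1-h_2$. Multiplying the density of $X$ by the bridge density of $Y$ gives the joint density
$$\frac1{4\pi^2h_2\tau}\exp\Big(-\frac{|Y|^2}{2h_2}-\frac{|X-Y|^2}{2\tau}\Big).\tag{16}$$

**Localization.** By (11), this density is at most
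$$C\exp\Big(-\frac{R^2}{2\lambda}-c\big(\alpha_1+\alpha_2+y^2+|X-Y|^2\big)\Big).$$
We may therefore restrict to $\alpha_1,\alpha_2,|y|,|v|\le\log^2R$, with $X_1$ and $Y_1$ of equal sign. The discarded contribution is $O(R^{-k}e^{-R^2/(2\lambda)})$ for every $k$. The two signs contribute equally, so take both positive.

Below, $\tilde O$ hides powers of $\log R$. Truncating Gaussian moments at $\log^2R$ changes them by less than any power of $1/R$.

Near $(1,0)$, the curve $N=1$ is the graph $(g(u),u)$, where $g(u)=1-u^3/4+O(u^4)$. By homogeneity, $X_1=N(X)\,g(x/N(X))$. Therefore
$$X_1=N(X)-\frac{x^3}{4R^2}+\tilde O(R^{-3}),\qquad \frac{\partial X_1}{\partial\alpha_1}=\frac1R\Big(1+\frac{x^3}{2R^3}+\tilde O(R^{-4})\Big),$$
and likewise for $Y$. Put $\Delta=X_1-Y_1$. Then
$$\Delta=\frac\alpha R-\frac{x^3-y^3}{4R^2}+\tilde O(R^{-3}),\qquad Y\wedge X=Y_1v-y\Delta.$$

**Integrating over $v$.** Fix $\alpha_1,\alpha_2,y$. The Jacobian and the factor $e^{-\Delta^2/(2\tau)}$ in (16) show that $v$ has density proportional to
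$$e^{-v^2/(2\tau)}\Big(1+\frac{(2\tau+\alpha)(y+v)^3}{4\tau R^3}+\tilde O(R^{-4})\Big).$$
Its Gaussian moments give the conditional means
$$\mathbb Ev=\frac{3(2\tau+\alpha)(y^2+\tau)}{4R^3}+\tilde O(R^{-4}),\qquad \mathbb E\Delta=\frac\alpha R-\frac{3\tau y}{4R^2}+\tilde O(R^{-3}).$$

**Integrating over $y$.** Fix $\alpha_1,\alpha_2$. Since $Y_1^2=N(Y)^2-y^3/(2R)+\tilde O(R^{-2})$, the density of $y$ is proportional to
$$e^{-y^2/(2h_2)}\Big(1+\frac{y^3}{4h_2R}+\tilde O(R^{-2})\Big).$$
Thus $\mathbb Ey=3h_2/(4R)+\tilde O(R^{-2})$ and $\mathbb Ey^2=h_2+\tilde O(R^{-1})$. Using $Y_1=R+\tilde O(R^{-1})$ and $h_2+\tau=1$, we obtain
$$\begin{aligned}\mathbb E[Y\wedge X\mid\alpha_1,\alpha_2]&=\frac{3}{4R^2}\big[(2\tau+\alpha)-h_2\alpha+\tau h_2\big]+\tilde O(R^{-3})\\&=\frac{3\tau(2+h_2+\alpha)}{4R^2}+\tilde O(R^{-3}).\end{aligned}$$

**Integrating over $\alpha_1,\alpha_2$.** Uniformly on the localized region,
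$$\frac{N(Y)^2}{2h_2}=\frac{R^2}{2\lambda}+\frac{\kappa\alpha_1+\alpha_2}{\lambda}+o(1).$$
The density of $(\alpha_1,\alpha_2)$ is therefore
$$(c_0+o(1))\,R^{-2}e^{-R^2/(2\lambda)}e^{-(\kappa\alpha_1+\alpha_2)/\lambda}$$
for a constant $c_0>0$. In particular, $\mathbb P(\mathcal B)$ is of order $R^{-2}e^{-R^2/(2\lambda)}$, and the conditional mean of $\alpha$ tends to $\lambda/\kappa-\lambda$.

Substituting into (14) yields
$$\mathbb E\mathcal P_2=(1+o(1))\,\mathbb P(\mathcal B)\,\frac{3(1-\lambda)^2(2+\lambda/\kappa)}{8R^2}.$$
This is positive and of order $R^{-4}e^{-R^2/(2\lambda)}$. Since $1/\lambda<1.13$, it dominates the remainder in (15). Hence $\mathbb E\mathcal A>0$ for all sufficiently large $R$, which proves (12). ∎
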